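\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{1ex}{1ex}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{A characterization of normality via admissible tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a positive continuous density on $\R^n$, $n\ge2$, and consider testing $\theta=0$ against $\theta\ne0$ from one observation with density $f(\cdot-\theta)$. We prove that $f$ is Gaussian if and only if some homeomorphism of $\R^n$ onto an open convex set turns the admissible acceptance regions into exactly the convex sets. We also determine when such a homeomorphism merely makes all admissible acceptance regions convex. This happens if and only if $-\log f$ is $C^2$ with a positive definite Hessian and $\nabla^2f/f$ is a matrix convex function of $\nabla f/f$. For two or more observations, each transformed by the same homeomorphism, the criterion holds with $\nabla^2\log f$ in place of $\nabla^2f/f$. Both criteria are met by an infinite dimensional family of non-Gaussian densities. Differentiability of $f$ is not assumed.
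\end{abstract}

\bigskip
\noindent{\bf AMS Subject Classification (MSC2020):} 62C07, 62C15, 62E10, 62H05.

\section{Introduction}
A classical theorem of Birnbaum \cite{b55} says that a test of $\theta=0$, based on a Gaussian vector with mean $\theta$ and known covariance, is admissible if and only if its acceptance region is convex. For exponential families see also \cite{mt67,s56}. Convex acceptance regions are known to form a complete class in some other models, {\em e.g.,} totally positive families on the line \cite{k57} and certain problems with one-sided alternatives \cite{m82}. The general theory \cite{bm89} describes complete classes through limits of Bayes tests, but it does not tell us in which models these tests have convex acceptance regions.

Jacobovic and Kella \cite{jk21} came to this question from the inadmissibility of Moran's single-split test \cite{j21,m73}. The Gaussian argument works whenever all the likelihood ratios $f(x-\theta)/f(x)$ are convex in $x$, and they looked for other densities with this property. They proved that there are none. However, convexity depends on the coordinates in which the data are recorded, while admissibility does not. We therefore ask which location families obey Birnbaum's theorem in {\em some} system of coordinates.

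We answer this for all positive continuous densities on $\R^n$, $n\ge2$, where the coordinates may be given by any homeomorphism onto an open convex set. Theorems~\ref{t1} and~\ref{t2} give necessary and sufficient conditions, for one observation and for larger samples, under which all admissible tests have convex acceptance regions. The coordinates must be given by the score, up to a projective map, and the smoothness of $f$ is part of the conclusion. The conditions hold for the multivariate logistic density and, by Theorem~\ref{t3}, for a family which depends on an arbitrary function of $n$ variables. The main result, Theorem~\ref{t4}, states that for one observation the full theorem of Birnbaum, in which every convex region is also admissible, holds only for Gaussian densities. This characterization is false when $n=1$.

The conditions we find are curvature conditions of the kind introduced by Ma, Trudinger and Wang \cite{mtw05} in the theory of optimal transport. The one for larger samples is the nonnegative cross-curvature of Kim and McCann \cite{km12}, and one step of Theorem~\ref{t2} is, for smooth $f$, a case of their results. See Remark~\ref{r:ot}.

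\section{Main results}
Throughout, $f$ is a positive continuous density on $\R^n$, $V=-\log f$ and $L_\theta(x)=f(x-\theta)/f(x)$. One observes $m$ independent vectors with density $f(\cdot-\theta)$. A test is a Borel function $\phi$ with values in $[0,1]$. A test $\phi'$ is {\em at least as good} as $\phi$ if $E_0\phi'\le E_0\phi$ and $E_\theta\phi'\ge E_\theta\phi$ for all $\theta\neq0$. If every such $\phi'$ has the same power function as $\phi$, then $\phi$ is {\em admissible}.

A {\em chart} is a homeomorphism $T$ of $\R^n$ onto an open convex set $O\subset\R^n$. A test is {\em $T$-convex} if
\[
1-\phi(x_1,\ldots,x_m)=1_C(T(x_1),\ldots,T(x_m))\quad\text{a.e.}
\]
for some convex Borel set $C\subset O^m$. A {\em projective} map is an injective map $w\mapsto(Aw+b)/(c\cdot w+d)$ whose denominator does not vanish on its (open convex) domain. Such maps and their inverses preserve convexity of sets. A symmetric matrix valued function $A$ is {\em convex} if $\xi^\top A\xi$ is convex for every $\xi$.

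When $V$ is $C^1$ and the score $s=\nabla V$ is a chart, we denote its range by $\Omega$ and its inverse by $x(p)$, and we put $G_\theta(p)=L_\theta(x(p))$. Note that $G_0=1$ and that the gradient of $G_\theta(p)$ in $\theta$ at $\theta=0$ is $p$. When $V$ is also $C^2$ we put
\begin{equation}
H(p)=\nabla^2V(x(p)),\qquad Q(p)=\frac{\nabla^2f}{f}(x(p))=pp^\top-H(p).
\end{equation}
We call $f$ {\em regular} if $V$ is $C^2$ with a positive definite Hessian. In this case $s$ is a chart and $x(p)=\nabla V^*(p)$, where $V^*$ is the convex conjugate (Theorem~26.5 of \cite{r97}).

The first lemma will identify the chart.

\begin{lemma}\label{l1}
Let $n\ge2$, let $O\subset\R^n$ be open and convex and let $S:O\to\R^n$ be continuous. Assume that $S([a,c])\subset[S(a),S(c)]$ for all $a,c\in O$ and that $S(O)$ lies in no hyperplane. Then $S$ is projective.
\end{lemma}

\begin{proof}
By continuity $S$ maps segments onto segments. An injective map with this property, from an open convex subset of $\R^n$ into $\R^n$ with $n\ge2$, is projective \cite{afm12,sh95}. Thus only injectivity has to be shown.

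We claim that if $S(a)=S(b)=q$ with $a\ne b$, then $S=q$ on the line through $a$ and $b$. If not, we may assume that $b$ lies between $a$ and a point $c$ with $S(c)=r\ne q$. Choose $d$ such that $w=S(d)$ is not on the line through $q$ and $r$. Moving $d$ towards $c$, we may assume that $S\neq w$ on $[c,d)$. Collinear triples have collinear images, so $a,c,d$ are not collinear. For $x\in[c,d)$ the segments $[a,x]$ and $[b,d]$ meet at a point $y$, and
$S(y)\in[q,S(x)]\cap[q,w]=\{q\}$. As $x\to d$ we have $y\to d$, which gives the contradiction $w=q$.

It follows that the preimage of an affine subspace contains, within $O$, the line through any two of its points. Hence it is the intersection of $O$ with an affine subspace. Given $q_0\in S(O)$, choose affinely independent $q_0,\ldots,q_n\in S(O)$. The preimages of the affine hulls of $q_0,\ldots,q_j$ increase strictly with $j$, and so do their dimensions. Thus $S^{-1}(q_0)$ is a point.
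\end{proof}

\begin{lemma}\label{l2}
Let $T$ be a chart and assume one of the following.
\begin{description}
\item{\rm(a)} $L_\theta\circ T^{-1}$ is convex for every $\theta$.
\item{\rm(b)} $n\ge2$ and all finite positive combinations of the functions $L_\theta\circ T^{-1}$ are quasi-convex.
\end{description}
Then $V$ is $C^1$ and locally semiconvex, and $s\circ T^{-1}$ is affine and injective in case {\rm(a)} and projective in case {\rm(b)}. In both cases $s$ is a chart and $G_\theta$ is convex for every $\theta$.
\end{lemma}

\begin{proof}
Let $T(x)$ lie in the convex hull of $T(x_0),\ldots,T(x_k)$. In both cases the convex cone generated by the vectors $(L_\theta(x)-L_\theta(x_i))_{0\le i\le k}$ misses the open positive orthant. By separation there are $\lambda_i\ge0$ with sum $1$ such that
\begin{equation}\label{mix}
L_\theta(x)\le\sum_i\lambda_iL_\theta(x_i)\qquad\text{for all }\theta.
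\end{equation}

Consider the points $x$ for which there are $a$, $N$ and $\delta>0$ with
\begin{equation}\label{touch}
L_{-y}(x)\le1+a\cdot y+N|y|^2\qquad\text{for }|y|\le\delta.
\end{equation}
They are dense, as is seen by maximizing $f(x)-j|x-x_0|^2$ near $x_0$ and letting $j\to\infty$. Every point of $O$ is therefore interior to a simplex whose vertices are images of such points. By (\ref{mix}), (\ref{touch}) holds at every $x$, with $N$ and $\delta$ locally uniform. Taking logarithms shows that $V+N|\cdot|^2$ has a subgradient at each point of a small ball, so it is convex there. This is the local semiconvexity.

We may now use the differentiability properties of convex functions in Sections 23--25 of \cite{r97}. The one-sided directional derivative
\[
d_e(w)=V'(T^{-1}w;e)=\lim_{t\downarrow0}\frac{1-L_{-te}(T^{-1}w)}{t}
\]
exists, is sublinear in $e$ and is upper semicontinuous in $w$. The set $D\subset O$ on which $S=\nabla V\circ T^{-1}$ exists is dense, and $S$ is continuous on $D$. Moreover,
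\begin{equation}\label{span}
e\cdot S\text{ is not constant on $D$ for any }e\ne0,
\end{equation}
since otherwise $f$ would be exponential on all lines parallel to $e$, and so not integrable.

In case (a) we argue as in \cite{jk21}. Each $d_e$ is concave, hence continuous, and $d_e+d_{-e}$ vanishes on $D$, hence everywhere. Thus $V$ is $C^1$ and $S$ is affine. It is injective by (\ref{span}), and the remaining claims follow.

In case (b) all finite sums of the functions $d_e$ are quasi-concave. With $e_i$ the standard basis, $O\setminus D=\{\sum_i(d_{e_i}+d_{-e_i})>0\}$ is convex. It has no interior, so it lies in a hyperplane $\Pi$. Suppose that it contains a point $w_0$. Then $E=\{e:d_e(w_0)+d_{-e}(w_0)=0\}$ is a proper subspace. Fix $e\notin E$, and for $-d_{-e}(w_0)<c<d_e(w_0)$ let
\[
A_c=\{d_e\ge c\},\qquad A_c'=\{-d_{-e}\le c\}.
\]
These sets are convex and relatively closed, they cover $O$, and both contain $w_0$. Neither is all of $O$, because an a.e.\ bound on $e\cdot\nabla V$ holds everywhere for both one-sided derivatives. Hence both have interior points. Since $e\cdot S=c$ on $D\cap A_c\cap A_c'$, their interiors are disjoint for all but countably many $c$. For such $c$ they are the two closed sides in $O$ of a hyperplane through $w_0$. If $c<c'$ are two such values, then $A_{c'}\subset A_c$, and so the two hyperplanes coincide. On this hyperplane $d_e\ge c'>c\ge-d_{-e}$, so it is $\Pi$.

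We have shown that $e\cdot S(w_+)\ne e\cdot S(w_-)$ whenever $e\notin E$ and $w_\pm$ lie strictly on opposite sides of $\Pi$. As $E$ is proper, $E=(S(w_+)-S(w_-))^\perp$ for every such pair. Since $n\ge2$ there is a nonzero $e\in E$. Then $e\cdot S$ is constant on $O\setminus\Pi$, hence on $D$, contrary to (\ref{span}). Therefore $D=O$ and $V$ is $C^1$.

Equality holds in (\ref{mix}) at $\theta=0$, so differentiating there gives $s(x)=\sum_i\lambda_is(x_i)$. By the case $k=1$, (\ref{span}) and Lemma~\ref{l1}, $S$ is projective. Finally, if $s(x)=(1-\lambda)s(x_0)+\lambda s(x_1)$ with $x_0\ne x_1$ and $0<\lambda<1$, then $T(x)\in[T(x_0),T(x_1)]$ and the weights in (\ref{mix}) must be $1-\lambda$ and $\lambda$. Thus $G_\theta$ is convex.
\end{proof}

When $s$ is a chart and $X$ has density $f$, let $\mu$ be the law of $s(X)$, let $\rho_R$ be its conditional law given $|X|\le R$, and let $b_R$ be the mean of $\rho_R$. For $t>0$ and $|\xi|=1$ put
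\begin{equation}\label{W}
W_{t,\xi}(p)=\frac{G_{t\xi}(p)-1-t\,\xi\cdot p}{t^2}.
\end{equation}

\begin{lemma}\label{l3}
Under the assumptions of Lemma~\ref{l2}, $f$ is regular, $Q$ is convex, $0\in\Omega$ and $b_R\to0$ as $R\to\infty$.
\end{lemma}

\begin{proof}
By Alexandrov's theorem the semiconvex function $V$ has a second order expansion a.e. Hence the convex functions $W_{t,\xi}$ converge on a dense set as $t\downarrow0$. By Theorem~10.8 of \cite{r97} they converge locally uniformly on $\Omega$. The second difference quotient of $f$ in the direction $\xi$ is $f\cdot(W_{t,\xi}+W_{t,-\xi})\circ s$, so the second distributional derivatives of $f$ are continuous. Thus $f$ is $C^2$, the limit is $W_{0,\xi}:=\frac12\xi^\top Q\xi$, and $Q$ is convex.

In particular $H$ is locally Lipschitz. The curve $p(t)=s(x+t\xi)$ solves $p'=H(p)\xi$. If $H(p(0))\xi=0$, then this curve is constant by uniqueness, which contradicts the injectivity of $s$. Hence $H$ is nonsingular everywhere and its signature is constant.

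By Jensen's inequality
\begin{equation}\label{jensen}
G_\theta(b_R)\le 1/P_0(|X|\le R)\qquad\text{for all }\theta.
\end{equation}
Suppose that $|b_R|\to\infty$ and $b_R/|b_R|\to u$ along a sequence. Convexity and (\ref{jensen}) give $G_\theta(p+\delta u)\le G_\theta(p)$ for all $\theta$, where $p\in\Omega$ and $\delta>0$ is small. Differentiating at $\theta=0$ gives $u=0$, which is false. So $b_R$ stays bounded. Let $b$ be a limit point. With $c=P_0(|X|\le1)$ we have $b_R\in cb_1+(1-c)\Omega$ for $R\geq1$, and so $b\in\Omega$. By (\ref{jensen}), $G_\theta(b)\le1$ for all $\theta$, that is, $f$ is maximal at $x(b)$. Therefore $b=0$ and $H(0)$ is positive semidefinite. It follows that $H$ is positive definite everywhere.
\end{proof}

\begin{lemma}\label{l4}
Let $f$ be regular. If $Q$ is convex, then every $G_\theta$ is convex. If $H$ is concave, then every $G_\theta$ is log-convex.
\end{lemma}

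\begin{proof}
In both cases $H$ is locally Lipschitz. With $h=\log G_\theta$ and $r=s(x(p)-\theta)$,
\begin{equation}\label{grad}
\nabla h(p)=H(p)^{-1}(p-r),
\end{equation}
which is also locally Lipschitz. Let $H$ be differentiable at $p$ and let $v=H(p)\xi$. Then $\partial_vr=H(r)\xi$. Since $H^{-1}=\nabla^2V^*$ has a totally symmetric derivative,
\[
v^\top(\partial_vH^{-1})y=v^\top(\partial_yH^{-1})v=-\xi^\top(\partial_yH)\xi\qquad\text{for all }y.
\]
Differentiating (\ref{grad}) therefore gives
\[
\partial_v^2h(p)=-\xi^\top\left[H(r)-H(p)-\partial_{r-p}H(p)\right]\xi.
\]
Adding $(\partial_vh)^2=(\xi\cdot(r-p))^2$ we obtain
\begin{equation}\label{hess}
\partial_v^2G_\theta(p)=G_\theta(p)\,\xi^\top\left[Q(r)-Q(p)-\partial_{r-p}Q(p)\right]\xi.
\end{equation}
A function with a locally Lipschitz gradient and an a.e.\ positive semidefinite Hessian is convex, and both claims follow.
\end{proof}

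Next we relate convexity of the likelihood ratios to admissibility.

\begin{lemma}\label{l5}
Fix $m\ge1$.
\begin{description}
\item{\rm(a)} If all admissible tests are $T$-convex, then all finite positive combinations of the functions $\prod_{i=1}^mL_\theta(T^{-1}w_i)$ are quasi-convex on $O^m$.
\item{\rm(b)} If $f$ is regular and $\Lambda_\theta=\prod_{i=1}^mG_\theta(p_i)$ is convex on $\Omega^m$ for every $\theta$, then all admissible tests are $s$-convex.
\end{description}
\end{lemma}

\begin{proof}
(a) Let $F$ be such a combination. We may drop the constant term $\theta=0$. For all but countably many $c>0$ the set $\{F=c\}$ has probability zero. The test which accepts on $\{F<c\}$ is then a unique Bayes test, so it is admissible. Hence $\{F<c\}$ differs from a convex set $C$ by a null set. Nonempty open sets have positive probability, so $\{F<c\}\subset\inte\overline C=\inte C\subset\{F\le c\}$. This implies quasi-convexity.

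(b) Regard an admissible $\phi$ as a function on $\Omega^m$, where $\mu^m$ is equivalent to Lebesgue measure. Let $C$ be the interior of the convex hull of the support of $(1-\phi)\mu^m$. Then $\phi=1$ a.e.\ outside $C$. Suppose that the support of $\phi\mu^m$ contains a point $z_0\in C$. This point is interior to the convex hull of finitely many points $z_j$ in the support of $(1-\phi)\mu^m$. Let $\alpha_j$ be the normalized restriction of $(1-\phi)\mu^m$ to a small ball around $z_j$, and let $a_j$ be its mean. Let $\beta$ be the normalized restriction of $\phi\mu^m$ to a small ball around $z_0$. If the balls are small enough, then every $z$ in the last ball equals $\sum_j\lambda_j(z)a_j$, with positive Borel weights of sum $1$. Put
\[
\nu=\sum_j\Big(\int\lambda_j\,{\rm d}\beta\Big)\alpha_j-\beta.
\]
For small $\epsilon>0$, $\phi+\epsilon\,{\rm d}\nu/{\rm d}\mu^m$ is a test with the same size as $\phi$, and
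\[
\int\Lambda_\theta\,{\rm d}\nu\ge\int\Big(\sum_j\lambda_j(z)\Lambda_\theta(a_j)-\Lambda_\theta(z)\Big)\beta({\rm d}z)\ge0.
\]
By admissibility equality holds, so every $\Lambda_\theta$ is affine on the convex hull of the $a_j$. Varying only the first observation, we find distinct $p,p',p''$ with $2G_\theta(p)=G_\theta(p')+G_\theta(p'')$ for all $\theta$. This is a linear relation among three distinct translates of $f$. It is impossible, because the Fourier transform of $f$ does not vanish near $0$. Thus $\phi=0$ a.e.\ on $C$.
\end{proof}

We can now say exactly when the first half of Birnbaum's theorem holds.

\begin{theorem}\label{t1}
Let $f$ be a positive continuous density on $\R^n$, $n\ge2$, and let $m=1$. The following are equivalent.
\begin{description}
\item{\rm(i)} For some chart $T$, every admissible test is $T$-convex.
\item{\rm(ii)} For some chart $T$, $L_\theta\circ T^{-1}$ is convex for every $\theta$.
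\item{\rm(iii)} $f$ is regular and $Q$ is convex.
\end{description}
In this case the charts in {\rm(i)} are exactly the projective images of $s$, and those in {\rm(ii)} are exactly the invertible affine images of $s$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l5}(a), (i) implies assumption (b) of Lemma~\ref{l2}, while (ii) is assumption (a). In either case Lemma~\ref{l2} gives the form of $T$ and Lemma~\ref{l3} gives (iii). Conversely, by Lemmas~\ref{l4} and~\ref{l5}(b), (iii) implies (ii) and (i) with $T=s$. These properties are preserved by affine and by projective maps, respectively.
\end{proof}

\begin{theorem}\label{t2}
Let $f$ be a positive continuous density on $\R^n$, $n\ge1$. The following are equivalent.
\begin{description}
\item{\rm(i)} For some chart $T$ and some $m\ge2$, every admissible test is $T$-convex.
\item{\rm(ii)} For some chart $T$, $L_\theta\circ T^{-1}$ is log-convex for every $\theta$.
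\item{\rm(iii)} $f$ is regular and $H$ is concave.
\item{\rm(iv)} $f$ is regular and, for every $m\ge1$, every admissible test is $s$-convex.
\end{description}
The charts in {\rm(i)} and {\rm(ii)} are affine images of $s$.
\end{theorem}

\begin{proof}
\begin{description}
\item{(i)$\Rightarrow$(ii)} Let $h=\log L_\theta\circ T^{-1}$. By Lemma~\ref{l5}(a), $h(w_1)+h(w_2)$ is quasi-convex. Comparing its values at $(a,c)$, $(c,a)$ and their midpoint shows that $h$ is midpoint convex. It is continuous, hence convex.
\item{(ii)$\Rightarrow$(iii)} By Lemmas~\ref{l2} and~\ref{l3}, $f$ is regular and $T$ is an affine image of $s$. The convex functions $(\log G_{t\xi}(p)-t\,\xi\cdot p)/t^2$ converge to $-\frac12\xi^\top H(p)\xi$ as $t\downarrow0$.
\item{(iii)$\Rightarrow$(iv)} By Lemma~\ref{l4} each $\Lambda_\theta$ is log-convex, so Lemma~\ref{l5}(b) applies.
\item{(iv)$\Rightarrow$(i)} Take $T=s$.
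\end{description}
\end{proof}

These conditions have many non-Gaussian solutions. The hypothesis of the next theorem holds for every bounded convex domain which contains $0$ and has a smooth boundary of positive Gauss curvature.

\begin{theorem}\label{t3}
Let $\Omega\ni0$ be a bounded open convex set. Let $w$ be $C^4$ near $\overline\Omega$, with a negative definite Hessian, $0<w\le e^{-1}$ in $\Omega$ and $w=0$ on $\partial\Omega$. There are $M_1,M_2$ such that for every $\psi$ with $\|\psi\|_{C^4(\overline\Omega)}\le1$ the following holds. If
\[
\Phi=w\log w+\psi+M_1|p|^4+M_2|p|^2,\qquad V(x)=\sup_{p\in\Omega}\,(p\cdot x-\Phi(p)),
\]
then $e^{-V}$ is a multiple of a density which satisfies the conditions of Theorem~\ref{t2}, and the range of its score is $\Omega$.
\end{theorem}

\begin{proof}
For large $M_2$ the Hessian of $\Phi$ is positive definite, and $|\nabla\Phi|\to\infty$ at $\partial\Omega$. By Theorem~26.5 of \cite{r97}, $V$ is $C^2$, its gradient has range $\Omega$ and $H=(\nabla^2\Phi)^{-1}$. Since $0\in\Omega$, $e^{-V}$ is integrable. We have
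\[
\xi^\top H(p)\xi=\sup_v\,\big(2\xi\cdot v-\partial_v^2\Phi(p)\big),
\]
so it suffices to show that $\partial^2_v\Phi(p)$ is jointly convex in $(p,v)$.

Let primes denote derivatives along $(p+ta,v+tb)$, and put $\alpha=|a||v|$ and $\beta=|b|$. Below, $c$ and $C$ are positive constants which depend only on $w$ and $\Omega$. Write $\partial_v^2(w\log w)=l^2/w+Nq$, where $l=\partial_vw$, $N=-1-\log w\ge0$ and $q=-\partial_v^2w\ge c|v|^2$. Let $\lambda=l/w$. Since $-w''\ge c|a|^2$ and $|l''|\le C|a|(\alpha+\beta)$,
\[
(l^2/w)''=2w(\lambda')^2+2\lambda l''-\lambda^2w''\ge-C(\alpha^2+\beta^2).
\]
Also $N''\ge(N')^2+c|a|^2/w$, $|q'|\le C|v|(\alpha+\beta)$ and $q''\ge c\beta^2-C\alpha\beta-C\alpha^2\ge-C\alpha^2$. Hence
\[
(Nq)''\ge(c/w-CN)\alpha^2-C(\alpha^2+\beta^2)\ge-C(\alpha^2+\beta^2).
\]
The same lower bound holds for $(\partial_v^2\psi)''$. Finally $\partial_v^2|p|^4=4|p|^2|v|^2+8(p\cdot v)^2$ has second derivative at least $8\alpha^2-C\alpha\beta\ge\alpha^2-C\beta^2$. Altogether
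\[
(\partial_v^2\Phi)''\ge(M_1-C)\alpha^2+(4M_2-CM_1-C)\beta^2,
\]
and we choose first $M_1$ and then $M_2$.
\end{proof}

We turn to the second half of Birnbaum's theorem. In the next three lemmas $n\ge2$, $m=1$, $f$ is regular and $Q$ is convex.

\begin{lemma}\label{l6}
If $\Omega=\R^n$, then $f$ is Gaussian.
\end{lemma}

\begin{proof}
If $y\perp\xi$, then $\xi^\top H(p+ty)\xi=(\xi\cdot p)^2-\xi^\top Q(p+ty)\xi$ is positive and concave in $t\in\R$, hence constant. Thus, at every $x$ where $\nabla^2V$ is differentiable, $\nabla^3V(x)[\xi,\xi,\eta]=0$ whenever $\xi^\top\nabla^2V(x)\eta=0$. This means that the cubic form $\nabla^3V(x)[\xi,\xi,\xi]$ is constant on the connected ellipsoid $\xi^\top\nabla^2V(x)\xi=1$. It is odd, so it vanishes. As $\nabla^2V$ is locally Lipschitz, it is constant.
\end{proof}

When $\Omega\ne\R^n$ we will show that some convex region with a corner is inadmissible. Limits of Bayes tests may involve priors which escape to $0$ or to infinity, and the following normalization controls both.

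\begin{lemma}\label{l7}
There are a closed ball $B\subset\Omega$ centered at $0$, a compact convex set $K\subset\Omega$, a probability measure $\rho$ on $K$ with mean $b$, and $M>0$, such that $J(g)=\int g\,{\rm d}\rho-g(b)$ satisfies
\[
J(W_{t,\xi})>0\quad(0\le t\le M,\ |\xi|=1),\qquad J(G_\theta)\ge\max_BG_\theta\quad(|\theta|\ge M).
\]
In particular $J(G_\theta)>0$ for every $\theta\ne0$.
\end{lemma}

\begin{proof}
We take $\rho=\rho_R$ for a large $R$, and $K=K_R$ the convex hull of its support. Choose $B$ with $2B\subset\Omega$, and a ball $A\supset s^{-1}(2B)$ centered at $0$, of diameter $d$. By convexity $G_\theta(p)$ is at most the average of $G_\theta$ over $p+B$. Since $\mu$ has a positive continuous density, $\max_BG_\theta\le cP_\theta(A)$ with $c$ independent of $\theta$.

Marginals of log-concave functions are log-concave \cite{p73}, so $P_\theta(A)$ is log-concave in $\theta$. It is continuous and vanishes at infinity, so it has a maximizer $\theta_*$. Let $N\ge2c$ be an integer and let $M=|\theta_*|+Nd$. For $|\theta|\ge M$ and $u=(\theta-\theta_*)/|\theta-\theta_*|$,
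\[
P_\theta(A+jdu)=P_{\theta-jdu}(A)\ge P_\theta(A),\qquad j=1,\ldots,N.
\]
These $N$ balls have disjoint interiors. Thus for $R\ge(N+1)d$,
\[
\int G_\theta\,{\rm d}\rho_R\ge P_\theta(|X|\le R)\ge NP_\theta(A)\ge2\max_BG_\theta.
\]
By Lemma~\ref{l3}, $b_R\in B$ for large $R$, and the second inequality follows.

No $W_{t,\xi}$ is affine on $\Omega$. Otherwise $f(\cdot-t\xi)$ (if $t>0$) or $\partial_\xi^2f$ (if $t=0$) would be a linear combination of $f$ and its first derivatives. Taking Fourier transforms of tempered distributions, $e^{-it\xi\cdot\omega}$ or $(\xi\cdot\omega)^2$ would be affine in $\omega$ near $0$. Now $J(W_{t,\xi})>0$ if and only if $W_{t,\xi}$ is not affine on $K_R$. By Taylor's formula $W_{t,\xi}(p)$ is continuous in $(t,\xi,p)$, including $t=0$. Hence the sets $\{(t,\xi):J(W_{t,\xi})>0\}$ are open, increase with $R$ and cover the compact set $[0,M]\times\{|\xi|=1\}$. For large $R$ one of them contains it.
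\end{proof}

Let $\sigma(y)=\sup_{p\in\Omega}y\cdot p$. By the convexity of $V$,
\begin{equation}\label{support}
f(x)\le e^{\sigma(y)}f(x+y),\qquad\lim_{t\to\infty}y\cdot s(x+ty)=\sigma(y).
\end{equation}
Define the open set
\[
\Sigma=\{z\in\Omega\setminus K:\ s(x(z)+y)\in\inte B\text{ for some $y$ with }\sigma(y)<\infty\}.
\]
Since $s^{-1}(K)$ is compact,
\begin{equation}\label{shadow}
e\ne0,\ \sigma(e)<\infty\quad\Longrightarrow\quad s(x(0)-te)\in\Sigma\ \text{ for all large }t.
\end{equation}
A unit vector $u$ is a {\em boundary direction} if $\partial\Omega$ contains a half-line with direction $u$. In that case $p+tu\in\Omega$ for all $p\in\Omega$ and $t\ge0$.

\begin{lemma}\label{l8}
Let $z\in\Sigma$ and let $v_1,\ldots,v_n$ be a basis such that $K$ lies in the interior of $\Gamma=\{z+\sum_it_iv_i:t_i\ge0\}$. Assume that $Q$ is differentiable at $z$ and at almost every point in $\Omega$ of each edge $\{z+tv_i:t\geq0\}$. Suppose that the test which accepts when $s(X)\in\Gamma$ is admissible. Then $n=2$, and there are $i$ and a boundary direction $u$ such that, with $\xi=H(z)^{-1}v_i$, the function $\xi^\top Q(z+tu)\xi$ is affine in $t\ge0$.
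\end{lemma}

\begin{proof}
Denote the test by $\phi$ and let $C=\Gamma\cap\Omega$. Rescale the $v_i$ so that $b-z=\sum_iv_i$.

{\em Step 1: approximation by Bayes tests.} We use Wald's classical argument. Let $\theta_0=0,\theta_1,\ldots$ be distinct and dense in $\R^n$. By weak$^*$ compactness there is a test $\phi_k$ which, for the parameter set $\{\theta_0,\ldots,\theta_k\}$, is admissible and at least as good as $\phi$. It is Bayes for this finite set. Thus a.e.\ it rejects where $F_k>0$ and accepts where $F_k<0$, for a convex function
\[
F_k=\sum_{i=1}^kc_{ki}G_{\theta_i}-c_{k0}
\]
whose coefficients $c_{ki}$ are nonnegative and not all zero. Along a subsequence $\phi_k$ converges weak$^*$ to a test $\phi'$. Power functions are continuous, so $\phi'$ is at least as good as $\phi$ and hence has the same power function. Then $(\phi+\phi')/2$ is admissible, so it is nonrandomized by Theorem~\ref{t1}, and $\phi'=\phi$ a.e.

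Consequently every ball in $\Omega\setminus C$ eventually contains a point where $F_k\ge0$, and every ball in $C$ eventually contains a point where $F_k\le0$. By convexity, $F_k\le0$ eventually on each compact subset of $\inte C$, in particular on $K$. Hence $0\le J(F_k)\le-F_k(b)$. If $J(F_k)=0$, then $F_k=-c_{k0}<0$ by Lemma~\ref{l7}. So in any case $F_k(b)<0$, and we normalize to have $F_k(b)=-1$ and $J(F_k)\le1$.

{\em Step 2: the limit near $z$.} By (\ref{support}) and the definition of $\Sigma$, there are an open ball $U$ around $z$, with $\overline U\subset\Omega$, and a constant $c$ such that $\sup_UG_\theta\le c\max_BG_\theta$ for all $\theta$. For $\theta=t\xi$ with $t>0$ and $|\xi|=1$, let
\[
g_\theta=W_{t,\xi}/J(W_{t,\xi})\quad(t\le M),\qquad g_\theta=G_\theta/J(G_\theta)\quad(t>M).
\]
By Lemma~\ref{l7} these convex functions are uniformly bounded on $U$. Their closure $\mathcal F$ under locally uniform convergence on $U$ is a compact metric space. Since $G_\theta-J(G_\theta)g_\theta$ is affine, $F_k=a_k+\int_{\mathcal F}g\,\pi_k({\rm d}g)$, where $a_k$ is affine and $\pi_k$ is a measure of mass $J(F_k)\le1$.

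On a small closed ball in $U\cap\inte C$ the $F_k$ are eventually nonpositive. They are bounded below there by convexity, because $F_k(b)=-1$ and $F_k\le0$ near $b$. Thus the $a_k$ are bounded. Along a subsequence $F_k$ converges locally uniformly on $U$ to
\[
F=a+\int_{\mathcal F}g\,\pi({\rm d}g),
\]
with $a$ affine and $\pi$ finite. We have $F\le0$ on $U\cap C$ and $F\ge0$ on $U\setminus C$. Together with $F_k(z+t(b-z))\le(1-t)F_k(z)-t$, this gives
\begin{equation}\label{corner}
F=0\text{ on }U\cap\partial\Gamma,\qquad F'(z;v_1+\cdots+v_n)\le-1.
\end{equation}
The functions in $\mathcal F$ are uniformly Lipschitz near $z$, so directional derivatives of $F$ at $z$ may be taken under the integral.

{\em Step 3: the singularities of $g\in\mathcal F$.} If $g$ is a limit of $g_\theta$ along a bounded sequence of parameters, then it is a multiple of some $W_{t,\xi}$ or $G_\theta$, so it is differentiable at $z$. Otherwise $g=\lim c_kG_{\eta_k}$ with $c_k>0$ and $|\eta_k|\to\infty$. Then
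\[
\gamma(x)=f(x)g(s(x))=\lim c_kf(x-\eta_k)
\]
is log-concave on every ball in $s^{-1}(U)$. For $p\in U$ and $x=x(p)$,
\[
\gamma'(x;\xi)=g(p)\nabla f(x)\cdot\xi+f(x)\,g'(p;H(p)\xi).
\]
If $g(p)>0$, then the left side is concave in $\xi$ and the right side is convex, so $g$ is differentiable at $p$. If $g(z)=0$, then $g'(z;\cdot)$ is nonnegative, sublinear and quasi-concave. The set $\{v:g'(z;v)\ge1\}$ and its complement are then convex, so this set is empty or a half-space. By homogeneity,
\begin{equation}\label{kink}
g'(z;v)=(\ell\cdot v)^+\qquad\text{for some }\ell\in\R^n.
\end{equation}

{\em Step 4: $n\ge3$.} Linear functions and functions of the form (\ref{kink}) satisfy Hlawka's inequality
\[
h(y_1)+h(y_2)+h(y_3)+h(y_1+y_2+y_3)\ge\sum_{i<j}h(y_i+y_j),
\]
since the absolute value on $\R$ does. Hence so does $h=F'(z;\cdot)$. Take $y_1=v_1$, $y_2=v_2$ and $y_3=v_3+\cdots+v_n$. Each $y_i$ and each $y_i+y_j$ points along $\partial\Gamma$, so $h$ vanishes at these six vectors. This gives $h(v_1+\cdots+v_n)\ge0$, contrary to (\ref{corner}).

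{\em Step 5: $n=2$.} By (\ref{corner}), $\pi$-almost every $g$ is affine on both edges of $\Gamma$ within $U$, and one such $g$ satisfies $g'(z;v_1+v_2)<g'(z;v_1)+g'(z;v_2)$. By Step 3, $g=\lim c_kG_{\eta_k}$ with $|\eta_k|\to\infty$, $g(z)=0$, and (\ref{kink}) holds with $\ell\cdot v_i>0$ for some $i$. Put $v=v_i/(\ell\cdot v_i)$ and $p_t=z+tv$. For $t$ in an interval $(0,t_0)$ we have $g(p_t)=t$, so $g$ is differentiable at $p_t$. Its gradient there is a subgradient at $z$, hence a multiple of $\ell$, and so it equals $\ell$. By Theorem~24.5 of \cite{r97}, $c_k\nabla G_{\eta_k}(p_t)\to\ell$. Thus (\ref{grad}) gives
\[
r_k(t):=s(x(p_t)-\eta_k)\ \longrightarrow\ r(t):=p_t-H(p_t)\ell/t.
\]
We may assume that $-\eta_k/|\eta_k|\to e$. Since $s$ is monotone,
$(r_k(t)-p)\cdot(x(p_t)-\eta_k-x(p))\ge0$, and so $(r(t)-p)\cdot e\ge0$, for every $p\in\Omega$. Therefore all the points $r(t)\in\overline\Omega$ lie on one supporting line. Letting $t\downarrow0$ shows that $u=-H(z)\ell/|H(z)\ell|$ is a boundary direction.

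For almost every $t$, with $\xi_t=H(p_t)^{-1}v$, the function
\[
\beta_t(r)=\xi_t^\top\left[Q(r)-Q(p_t)-\partial_{r-p_t}Q(p_t)\right]\xi_t
\]
is defined, convex and nonnegative on $\Omega$, and $\beta_t(p_t)=0$. By (\ref{hess}), the second derivative of $t\mapsto c_kG_{\eta_k}(p_t)$ is $c_kG_{\eta_k}(p_t)\beta_t(r_k(t))$. The first derivative is locally Lipschitz and tends to $1$ for each $t\in(0,t_0)$. By Fatou's lemma, $\liminf_k\beta_t(r_k(t))=0$ for almost every $t$. For such $t$, $\beta_t$ vanishes on $[p_t,r(t))$, so $\xi_t^\top Q(p_t-\tau H(p_t)\ell)\xi_t$ is affine in $\tau\in[0,1/t)$. Letting $t\downarrow0$ completes the proof.
\end{proof}

We are ready for the characterization.

\begin{theorem}\label{t4}
Let $f$ be a positive continuous density on $\R^n$, $n\ge2$, and let $m=1$. The following are equivalent.
\begin{description}
\item{\rm(i)} For some chart $T$, the admissible tests are exactly the $T$-convex tests.
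\item{\rm(ii)} For some chart $T$, every admissible test is $T$-convex, and $\int e^{y\cdot x}f(x)\,{\rm d}x<\infty$ for every $y$.
\item{\rm(iii)} $f$ is a multivariate normal density.
\end{description}
\end{theorem}

\begin{proof}
(iii)$\Rightarrow$(i),(ii) This is Birnbaum's theorem \cite{b55,s56}, with $T$ the identity.

(ii)$\Rightarrow$(iii) Theorem~\ref{t1} applies. If $\sigma(e)<\infty$ for a unit vector $e$, then by (\ref{support}) $f(x)\exp(\sigma(e)\,e\cdot x)$ is nondecreasing in the direction $e$, so it is not integrable. Hence $\Omega=\R^n$ and Lemma~\ref{l6} applies.

(i)$\Rightarrow$(iii) By Theorem~\ref{t1}, $f$ is regular, $Q$ is convex and $T$ is a projective image of $s$. So all $s$-convex tests are admissible. Suppose that $f$ is not Gaussian. By Lemma~\ref{l6} and (\ref{shadow}), $\Sigma$ is not empty. Let $z$ be any point of $\Sigma$ at which $Q$ is differentiable. Since $z\notin K$, the bases for which $K\subset\inte\Gamma$ form a nonempty open set. By Fubini's theorem in polar coordinates, almost all of them satisfy the assumptions of Lemma~\ref{l8}. For $n\ge3$ this is already a contradiction.

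Let $n=2$. A planar convex set has at most two boundary directions. Apply Lemma~\ref{l8} to five bases whose ten vectors are pairwise nonparallel. For one boundary direction $u$ we obtain three pairwise nonparallel vectors $\xi$ such that $\xi^\top Q(z+tu)\xi$ is affine. Three such vectors determine a quadratic form on $\R^2$, so for some matrix $A$,
\begin{equation}\label{ray}
Q(z+tu)=Q(z)+tA,\qquad t\ge0.
\end{equation}
By convexity, $Q(p+tu)\le Q(p)+tA$ for all $p\in\Omega$ and $t\ge0$. In particular $A$ depends only on $u$.

We claim that, as $z$ varies, two different directions $u_1,u_2$ cannot occur. If $u_2=-u_1$, let $\eta=u_1$. Every $p\in\Omega$ with $\eta\cdot p\ge0$ is $p'+(\eta\cdot p)u_1$ with $p'\in\Omega$ and $\eta\cdot p'=0$. If $u_1,u_2$ are independent, choose $\eta$ with $\eta\cdot u_1=\eta\cdot u_2=1$. In this case $\partial\Omega$ consists of two half-lines and a bounded arc. So every $p\in\Omega$ is $p'+t_1u_1+t_2u_2$, with $t_1,t_2\ge0$ and $p'$ in a fixed bounded subset of $\Omega$. Since $\eta^\top Q(p')\eta\le(\eta\cdot p')^2$, in both cases there is $c$ such that
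\[
\eta^\top Q(p)\eta\le c\,(1+\eta\cdot p)\qquad\text{whenever }\eta\cdot p\ge0.
\]
By (\ref{support}), $y(t)=\eta\cdot s(t\eta)$ tends to $\sigma(\eta)=\infty$. For large $t$ it satisfies $y'=\eta^\top H\eta\ge y^2-c(1+y)$, so it blows up in finite time. This is absurd, and the claim follows.

By continuity (\ref{ray}) now holds for all $z\in\Sigma$, with the same $u$ and $A$. Choose orthonormal coordinates in which $u=(1,0)$ and $e=(0,1)$ satisfies $\sigma(e)<\infty$. Put $a=A_{12}$. At the point $z+tu$,
\[
H_{11}=t^2+O(t),\qquad H_{12}=(z_2-a)t+O(1),\qquad H_{22}=H_{22}(z)-tA_{22}.
\]
The second derivative of $t\mapsto V^*(z+tu)$ is $H_{22}/\det H$. It is $O(t^{-2})$ unless $A_{22}=0$ and $H_{22}(z)=(z_2-a)^2$. But it cannot be integrable, because $V$ is finite and so $V^*$ grows superlinearly. Therefore $H_{22}(z)=(z_2-a)^2$ on $\Sigma$.

Finally let $y(t)=e\cdot s(x(0)+te)$, so that $y'=H_{22}>0$. By (\ref{shadow}),
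\begin{equation}\label{ode}
y'=(y-a)^2,\quad\text{that is,}\quad\Big(\frac1{y-a}\Big)'=-1,
\end{equation}
for all sufficiently negative $t$. Hence $y\downarrow a$ as $t\to-\infty$. So $y>a$ everywhere, and $\sigma(-e)=-a$ is finite by (\ref{support}). Applying (\ref{shadow}) to $-e$, we see that (\ref{ode}) also holds for all large $t$. This is impossible for the positive function $1/(y-a)$.
\end{proof}

\section{Some discussion}
The remarks below give examples and indicate the limits of the results.

\begin{remark}{\rm
In Theorem~\ref{t1}, the equivalence of (ii) and (iii) and the description of the charts in (ii) hold for $n=1$ as well, with the same proof. Under (ii) it suffices that $f$ be a positive Borel density. Indeed, as in \cite{jk21}, $1/f=\int L_\theta\,{\rm d}\theta$ is convex in the chart, hence continuous. If $T$ is the identity, then the score is affine, and we recover the theorem of \cite{jk21}.
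}\end{remark}

\begin{remark}{\rm
For the multivariate logistic density, proportional to $e^{-\sum x_i}(1+\sum e^{-x_i})^{-n-1}$, we have $H={\rm diag}(q)-qq^\top/(n+1)$ with $q_i=1-p_i$. This is concave, so Theorem~\ref{t2} applies. It also applies to the density proportional to $\exp(\tr X-\tr e^X)$ on symmetric matrices. In the chart $A=e^X$,
\[
\log L_\Theta=\tr A-\tr\Theta-\tr\exp(\log A-\Theta),
\]
and the convexity of this function of $A$ is Lieb's concavity theorem (Theorem~6 of \cite{l73}).
}\end{remark}

\begin{remark}{\rm
The densities of Theorem~\ref{t2} serve the purpose that motivated \cite{jk21}. The average of an admissible test and a permuted copy of it is admissible, hence nonrandomized. So for these densities and every $m\ge2$, admissible tests are a.e.\ symmetric in the observations. In particular, a single-split test is inadmissible if permuting the observations changes its outcome with positive probability.
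}\end{remark}

\begin{remark}{\rm
The class in Theorem~\ref{t1} is strictly larger than the class in Theorem~\ref{t2}. If $f$ is proportional to $e^{-\cosh x_1}/\cosh x_2$, then $H={\rm diag}(\sqrt{1+p_1^2},\,1-p_2^2)$ is not concave. However, with $a=\xi_1v_1$ and $b=\xi_2v_2$,
\[
\partial_v^2(\xi^\top Q\xi)\ge2(a+b)^2-a^2+2b^2=(a+2b)^2\ge0.
\]
}\end{remark}

\begin{remark}{\rm
Theorem~\ref{t4} needs $n\ge2$. For the Gumbel density, $G_\theta(p)=\exp(\theta-(e^\theta-1)(1-p))$ on $\Omega=(-\infty,1)$, so all admissible tests accept on intervals. Conversely, every nontrivial interval is, up to its endpoints, a sublevel set of a nonzero nonnegative combination of $G_1$ and $G_{-1}$, and so it gives a unique Bayes test. Thus (i) holds. For the density proportional to $e^{-\cosh x}$, $Q=p^2-\sqrt{1+p^2}$ is convex, and (ii) holds.
}\end{remark}

\begin{remark}\label{r:ot}{\rm
Let $f$ be regular and $C^4$, and regard $V(x-\theta)$ as a transport cost, as in \cite{kz20}. The weak form of the condition of \cite{mtw05} says that $\xi^\top H\xi$ is concave in the directions orthogonal to $\xi$. By Loeper's maximum principle \cite{km12,l09}, this is equivalent to quasi-convexity of all the $G_\theta$. Nonnegative cross-curvature is concavity of $H$. Its equivalence with log-convexity of all the $G_\theta$ is a case of Theorem~2.10 and Corollary~2.11 of \cite{km12}, and Lemma~\ref{l4} is a variant of that calculation. The condition of Theorem~\ref{t1} lies between these two. The passage from quasi-convex sums to convex summands in Theorem~\ref{t2} goes back to \cite{dk82}, and the link between concavity of an inverse Hessian and joint convexity, used in Theorem~\ref{t3}, appears in \cite{bb01}. In \cite{km12,l09} the smoothness, the nondegeneracy and the coordinates are given in advance, whereas here they are derived from the shape of the admissible tests.
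}\end{remark}

\end{document}
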